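# Learning from Biased Data: Optimal Fast Rates with a Single Weight Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner observes $n$ draws from a source distribution $P_S$ and must minimize a risk under a target distribution $P_T$, of which only $d$ moments are known. When $dP_T/dP_S$ lies in a $p$-dimensional model, Bertail, Clémençon, Guyonvarch and Noiry (2021) bound the excess risk of reweighted empirical risk minimization by $O_{\mathbb P}(n^{-1/2})$. Their bound does not improve under low noise, and it contains the whole estimation error of the $p$ parameters. We construct one bounded weight function, independent of the loss, for which the reweighted sample obeys a Talagrand-type inequality around $P_T$ on every bounded class of functions. Weighted minimization then attains the local Rademacher rate available with known weights, up to a higher-order remainder. For $2^q$ candidate rules, noise exponent $\beta\in[0,1]$, and a model with smoothness $s>1$ and condition number $\kappa$, the excess risk is at most of order
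$$\Big(\frac qn+\kappa^2\frac{q\wedge p}{n}+\Big(\frac{\kappa^2p}{n}\Big)^{s}\Big)^{1/(2-\beta)}.$$
We prove that this rate is minimax optimal, and that the original plug-in algorithm can miss it by a power of $n$.

## 1. Introduction

Let $\ell:\mathcal Z\times\Theta\to[0,1]$ be a loss function. The quality of a rule $\theta$ on a target population $P_T$ is measured by its excess risk
$$\mathcal E(\theta)=\mathcal R_{P_T}(\theta)-\inf_{\theta'\in\Theta}\mathcal R_{P_T}(\theta'),\qquad \mathcal R_{P_T}(\theta)=\mathbb E_{P_T}[\ell(Z,\theta)].$$
Training data $Z_1,\dots,Z_n$ often come from another population $P_S$. If the link $w=dP_T/dP_S$ is known, it can be used to weight the data in Empirical Risk Minimization (ERM), see (Cortes et al., 2010; Vogel et al., 2020). In many applications, however, the only information on $P_T$ is a list of published averages.

Bertail et al. (2021) treat this case under a model $w=g(\cdot,\alpha_*)$, $\alpha_*\in\mathbb R^p$. As in survey calibration (Deville and Särndal, 1992), their Rw-ERM algorithm fits $\hat\alpha$ to the known moments. It then runs ERM with weights $g(Z_i,\hat\alpha)$. Their Theorem 1 bounds the excess risk by the global Rademacher complexity of the loss class plus a multiple of the error on $\alpha_*$. Such a bound is never faster than $n^{-1/2}$. With isotropic features its second term has order $\sqrt{pd/n}$, however simple the learning task. For recent uses of target summaries in inference and prediction, see (Sheng et al., 2026; Zhang and Rothenhäusler, 2026).

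Two lines of work reduce the effect of an estimated nuisance parameter. In learning theory, Foster and Syrgkanis (2023) obtain fast rates in which the nuisance error enters at second order, provided the risk is Neyman orthogonal. In the estimation of finitely many functionals, higher orders are available. Lin et al. (2024) show that plug-in Z-estimation can require $n\gg p^2$, whereas the jackknife needs about $n\gg p^{3/2}$. Remainders of order $(p/n)^{s/2}$ are familiar for $s$-smooth functionals (Nemirovski, 2000; Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023; see also Chang and Kuchibhotla, 2026). Closest to our construction, Bonhomme et al. (2026) build on (Robins et al., 2008) to obtain moment functions orthogonal to any order in nonlinear moment models, using independent copies of the data and rooted trees.

A high-order remainder for a single expectation is therefore not new. Learning requires the error to be controlled over a whole class, at the scale of its local complexity. Our contribution is to obtain this control for *every* bounded class, with no entropy condition and no logarithmic loss, from weights computed before the loss is chosen. The resulting bound (Theorem 1) recovers the order of the bound of Bertail et al. It gives fast rates when a noise condition is added to their assumptions. For smooth models, it also removes $p$ and $d$ from the leading term. A matching lower bound shows that each term of the rate is needed.

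Section 2 sets out the assumptions. Section 3 presents the algorithm and its guarantees, Section 4 the lower bounds, and Section 5 concludes. Complete proofs follow.

## 2. Theoretical Framework

We write $Pf=\int f\,dP$, $g_\alpha=g(\cdot,\alpha)$ and $\ell_\theta=\ell(\cdot,\theta)$. Euclidean and operator norms are denoted by $\|\cdot\|$, the norm of $L^2=L^2(P_S)$ by $\|\cdot\|_2$, and closed balls by $\mathbb B(a,r)$. Let $\|X\|_{\psi_1}=\inf\{u>0:\mathbb Ee^{|X|/u}\le2\}$. Classes of functions are taken countable, and minimizers are assumed to exist and be measurable.

With independent random signs $\epsilon_i$, the Rademacher complexity of a class $\mathcal F$ is
$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(Z_i)\Big|.$$
For a subset $\mathcal T$ of a Hilbert space with isonormal Gaussian process $\mathbb W$, set
$$\|x\|_{\mathcal T}=\sup_{u\in\mathcal T}|\langle u,x\rangle|,\qquad \rho(\mathcal T)=\sup_{u\in\mathcal T}\|u\|,\qquad \gamma(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}|\mathbb W(u)|.$$

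The $Z_i$ are i.i.d. with law $P_S$. The learner knows a map $\mathbf m=(1,m_1,\dots,m_d)$ and the vector $\mathbf M=P_T\mathbf m$. For $\alpha\in\mathcal A\subset\mathbb R^p$ and a set $I$ of indices, let
$$G(\alpha)=P_S[g_\alpha\mathbf m],\qquad G_I(\alpha)=\frac1{|I|}\sum_{i\in I}g_\alpha(Z_i)\mathbf m(Z_i).$$

**Assumption 1.** (Bounded link) *We have $0\le g\le B$, and $w=dP_T/dP_S=g_{\alpha_*}$ with $\mathbb B(\alpha_*,R)\subset\mathcal A$.*

Note that $B\ge1$ and $G(\alpha_*)=\mathbf M$.

**Assumption 2.** (Identification) *There are $c,\varepsilon_0>0$ such that $\|G(\alpha)-\mathbf M\|\ge c\|\alpha-\alpha_*\|$ on $\mathbb B(\alpha_*,R)$, and $\|G(\alpha)-\mathbf M\|>\varepsilon_0$ on the rest of $\mathcal A$.*

**Assumption 3.** (Directional tails) *For all $\alpha\in\mathbb B(\alpha_*,R)$ and unit vectors $u$, $\|g_\alpha\langle u,\mathbf m\rangle\|_{\psi_1}\le\sigma$ under $P_S$.*

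**Assumption 4.** (Smoothness of order $s\ge1$) *If $s=1$, then $\|g_{\alpha_*+h}-w\|_2\le L\|h\|$ for $\|h\|\le R$.*

*If $s>1$, there are an integer $k\ge1$ and symmetric $l$-linear maps $T_l$ and $\Gamma_l$ on $\mathbb R^p$, $1\le l\le k$, with values in $L^2$ and $\mathbb R^{d+1}$ respectively, such that for $\|h\|\le R$*
$$\Big\|g_{\alpha_*+h}-w-\sum_{l=1}^kT_l[h,\dots,h]\Big\|_2\le LR^{1-s}\|h\|^s,$$
$$\Big\|G(\alpha_*+h)-\mathbf M-\sum_{l=1}^k\Gamma_l[h,\dots,h]\Big\|\le cR^{1-s}\|h\|^s.$$
*Moreover, $\|T_l\|\le LR^{1-l}$ for $l\ge1$ and $\|\Gamma_l\|\le cR^{1-l}$ for $l\ge2$.*

The use of $c$ in these bounds only fixes the scale $R$. Any other constant can be accommodated by decreasing $R$ and replacing $\varepsilon_0$ with $\varepsilon_0\wedge cR$.

**Assumption 5.** (Noise) *For a target risk minimizer $\theta_*$, some $\beta\in[0,1]$ and some $V\ge1$, every $\theta$ satisfies $\|\ell_\theta-\ell_{\theta_*}\|_2^2\le V\mathcal E(\theta)^\beta$.*

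This always holds with $\beta=0$ and $V=1$. If $w$ is bounded away from zero, it is equivalent to the usual Bernstein condition under $P_T$, up to the value of $V$.

Throughout, $n\ge3$, $N=\lfloor n/3\rfloor$, $\delta\in(0,1)$ and $t=\ln(4/\delta)$. We denote by $\Delta$ any number such that, for $|I|=N$,
$$\mathbb P\Big(\sup_{\alpha\in\mathcal A}\|G_I(\alpha)-G(\alpha)\|>\Delta\Big)\le\delta/4.\tag{1}$$

**Remark 1.** (Comparison of assumptions) The hypotheses of Bertail et al. imply ours with $s=1$ and $\beta=0$. They require $g(z,\cdot)$ to be Lipschitz uniformly in $z$, and the coordinates of $g_\alpha\mathbf m$ to be bounded by $K_1$. They also require the vector-valued class $\{g_\alpha\mathbf m\}$ to have Rademacher complexity at most $K_2/\sqrt n$. One may then take $\sigma=K_1\sqrt{d+1}/\ln2$. By symmetrization and McDiarmid's inequality, one may take
$$\Delta=\big(2K_2+K_1\sqrt{2(d+1)t}\big)/\sqrt N.$$

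**Example 1.** (Single-index links) Let $g_\alpha=\varphi(\langle\alpha,X\rangle)$, where $\varphi$ and each of its derivatives are bounded, as in logit calibration. Suppose that $\mathcal A$ is a ball of bounded radius, and that $X$ and $\mathbf m$ are sub-Gaussian with bounded constants. Suppose also that Assumptions 1 and 2 hold with constants of order one.

Taylor's formula and Hölder's inequality then give Assumptions 3 and 4 for every $s>1$, with $k=\lceil s\rceil-1$ and constants free of $p$ and $d$. Lemmas 2 and 4 below give $\Delta\lesssim\sqrt{(p+d+t)/n}$ for $n\gtrsim p+d+t$. By contrast, for isotropic features on a cube, the uniform Lipschitz constant has order $\sqrt p$ and $K_2$ has order $\sqrt d$.

## 3. Semi-Parametric Transfer Learning

### 3.1. A Three-Stage Learning Approach

For a function $F$ of $\alpha$ and points $x_1,\dots,x_k$, define
$$F^\sharp(x_1,\dots,x_k)=\sum_{\emptyset\ne\mathcal S\subset\{1,\dots,k\}}\frac{(-1)^{k-|\mathcal S|}|\mathcal S|^k}{k!}\,F\Big(\frac1{|\mathcal S|}\sum_{i\in\mathcal S}x_i\Big).\tag{2}$$
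Let $\Sigma_k$ be the sum of the absolute values of the coefficients. If $F$ is a polynomial of degree at most $k$, then $F^\sharp$ is its classical polar form (Ramshaw, 1989), which is affine in each argument. For $k=2$, (2) is the half-sample jackknife formula.

We apply (2) to independent estimates of $\alpha_*$, so that no estimation error is multiplied by itself in the polynomial part. Feeding independent estimates to multilinear terms is also the principle of (Koltchinskii and Li, 2023). Here the estimates must themselves be accurate in every seminorm, which we achieve by using the same formula recursively.

> **Polarized weighted ERM**
>
> **Input:** the sample, $g$, $\mathbf m$, $\mathbf M$, a degree $k$ and a radius $R_0>0$. Take disjoint index sets $I_{\rm pil},I_{\rm tree},I_{\rm erm}$ of size $N$.
>
> **1. Pilot.** Let $\hat\alpha$ minimize $\|G_{I_{\rm pil}}(\alpha)-\mathbf M\|$ over $\mathcal A$. Let $A$ be the Moore–Penrose inverse of a matrix $\hat\Gamma$ that minimizes
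> $$\sup_{\|h\|\le R_0}\|G_{I_{\rm pil}}(\hat\alpha+h)-G_{I_{\rm pil}}(\hat\alpha)-\Gamma h\|.\tag{3}$$
>
> **2. Weights.** Put $N_j=\lfloor N(2k)^{-j}\rfloor$. Form the complete $k$-ary tree whose leaves lie at the first depth $j$ with $N_j=0$. Each leaf carries the value $\hat\alpha$. Each other node $v$ of depth $j\ge1$ receives its own block $I_v\subset I_{\rm tree}$ of size $N_j$. From the values $x_1,\dots,x_k$ of its children, it computes
> $$\alpha_v=\operatorname{proj}_{\mathbb B(\hat\alpha,R_0)}\Big(\frac1k\sum_ix_i-A\big(G_{I_v}^\sharp(x_1,\dots,x_k)-\mathbf M\big)\Big).\tag{4}$$
> From the values $x_1,\dots,x_k$ of the children of the root, set $\hat w(z)=g(z,\cdot)^\sharp(x_1,\dots,x_k)$.
>
> **3. Weighted ERM.** Let $\hat P_T=N^{-1}\sum_{i\in I_{\rm erm}}\hat w(Z_i)\delta_{Z_i}$.
>
> **Output:** $\hat\theta\in\arg\min_\theta\hat P_T\ell_\theta$.

Disjoint blocks exist because $\sum_{j\ge1}k^jN_j\le N$. If $\mathbb B(\hat\alpha,R_0)\not\subset\mathcal A$ or (3) is infinite, set $\hat w=1$. When $s=1$ we omit (3) and the tree, and take $\hat w=g_{\hat\alpha}$ and $k=1$. In all cases $|\hat w|\le\Sigma_kB$. Stage 2 uses no derivatives and at most $2^kN$ evaluations of $g$.

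**Example 2.** (Quadratic parametrization) For the running example $g(z,\alpha)=\alpha^TW(z)\alpha$ of Bertail et al., take $k=2$. The weights are simply $\hat w(z)=x_1^TW(z)x_2$. The remainders in Assumption 4 vanish, so $s$ may be arbitrarily large.

### 3.2. Main Results - Generalization Bounds

From now on, $C$ denotes constants that depend only on $(s,k)$, and $\eta>0$ is a sufficiently small constant that depends only on $(s,k)$. For $s>1$ we require
$$R_0\le\eta R,\qquad \Delta\le\min(\varepsilon_0/2,\ \eta cR_0),\qquad \sigma\sqrt{(p+t)/n}\le\eta cR_0,\tag{5}$$
and we set
$$\kappa=\frac{L\sigma}{c},\qquad b_n=LR_0\Big(\frac{\sigma}{cR_0}\sqrt{\frac pn}\Big)^{s}.$$
In Example 1 with $R_0=\eta R$, condition (5) only asks that $n$ exceed a constant multiple of $p+d+t$.

For $s=1$, condition (5) is replaced by $\Delta\le\varepsilon_0/2$, and we set $\kappa=0$ and $b_n=L\Delta/c$. In both cases, let
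$$u_n=(B+\kappa)\sqrt{t/n}+b_n.$$

The first result concerns the weights. Their $L^2$ error may have order $\sqrt{p/n}$, but against any fixed class it acts like white noise of level $\kappa/\sqrt n$, up to $b_n$.

**Proposition 1.** *Suppose that Assumptions 1–4 and (5) hold, and let $\mathcal T\subset L^2$ be bounded. With probability at least $1-3\delta/4$,*
$$\|\hat w-w\|_{\mathcal T}\le C\Big\{\frac{\kappa}{\sqrt n}\big(\gamma(\mathcal T)+\sqrt t\,\rho(\mathcal T)\big)+b_n\rho(\mathcal T)\Big\},\tag{6}$$
$$\|\hat w-w\|_2\le C\big\{\kappa\sqrt{(p+t)/n}+b_n\big\}.\tag{7}$$

A learnable class can have infinite Gaussian width. The next result replaces that width with the Rademacher complexity at the actual sample size.

**Proposition 2.** *Under the same conditions, let $\mathcal F$ be any class of functions with values in $[-1,1]$, and let $\rho=\sup_{\mathcal F}\|f\|_2$. With probability at least $1-\delta$,*
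$$\sup_{f\in\mathcal F}|\hat P_Tf-P_Tf|\le C\Big\{B\,\mathfrak R_n(\mathcal F)+\kappa\min\big(\mathfrak R_n(\mathcal F),\rho\sqrt{p/n}\big)+\rho u_n+u_n^2\Big\}.\tag{8}$$

We measure the difficulty of the task by its local complexity, as in (Bartlett et al., 2005; Massart and Nédélec, 2006). Let $\phi_n$ be any function such that $\phi_n(r)/\sqrt r$ is nonincreasing and
$$\mathfrak R_n\big(\{\ell_\theta-\ell_{\theta_*}:\mathcal E(\theta)\le r\}\big)\le\phi_n(r)\quad\text{for all }r>0.$$
Set $r_n(x)=\inf\{r>0:x\phi_n(r)\le r\}$.

**Theorem 1.** *Under Assumptions 1–5 and (5), with probability at least $1-\delta$,*
$$\mathcal E(\hat\theta)\le C\min\Big\{r_n(B+\kappa),\ r_n(B)+\Big(\frac{V\kappa^2p}{n}\Big)^{\frac1{2-\beta}}\Big\}+C\,(Vu_n^2)^{\frac1{2-\beta}}.\tag{9}$$

Take first $s=1$, $\beta=0$ and $\phi_n\equiv2\mathfrak R_n(\{\ell_\theta\})$. By Remark 1, (9) then has the order of the bound of Bertail et al., under their assumptions. For $\beta>0$, the cost of estimating the link falls from $n^{-1/2}$ to $n^{-1/(2-\beta)}$. This case is a standard sample-splitting argument.

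The substance of the theorem is the case $s>1$. The usual bound for known weights corresponds to $\kappa=b_n=0$, and $r_n(B+\kappa)\le(1+\kappa/B)^2r_n(B)$. Not knowing $w$ therefore costs a factor that depends on $\kappa$, and a remainder of order $(p/n)^{s/(2-\beta)}$. The pilot error $\Delta$ appears only in condition (5).

If $|\Theta|\le2^q$ with $q\ge1$, Bernstein's inequality allows $\phi_n(r)=C(\sqrt{Vr^\beta q/n}+q/n)$. Since $\mathcal E\le1$, (9) gives
$$\mathcal E(\hat\theta)\le C\Big(V\,\frac{B^2q+\kappa^2(q\wedge p)+(B+\kappa)^2t}{n}+Vb_n^2\Big)^{\frac1{2-\beta}}.\tag{10}$$
For instance, in Example 1 with $p=d\asymp n^{0.9}$ and $\beta=1$, the choice $s=10$ gives the rate $(q+t)/n$. The bound $\sqrt{pd/n}$ diverges in this regime.

**Remark 2.** (Nonnegative weights) The function $\hat w$ may take negative values. Suppose that $w\ge w_0>0$ and $\|g_\alpha-w\|_{L^{2s}(P_S)}\le L'\|\alpha-\alpha_*\|$ on $\mathbb B(\alpha_*,R)$. Then $0\le\hat w_+-\hat w\le w_0^{1-s}|\hat w-w|^s$. By (2) and (17) below, $\|\hat w-w\|_{L^{2s}}\le CL'(\sigma/c)\sqrt{(p+t)/n}$ on the event of Proposition 1. All three results therefore hold for the positive part $\hat w_+$, once $w_0^{1-s}(L'\sigma/c)^s((p+t)/n)^{s/2}$ is added to $b_n$.

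## 4. Lower Bounds

We first show that (10) cannot be improved over the class of problems considered.

**Theorem 2.** *Fix $s\ge1$ and $k=\max(1,\lceil s\rceil-1)$. Let $\beta\in[0,1]$, $\nu\in(0,1]$, $1\le q\le n$ and $1\le p\le\nu^2n$. There exist $g$, $\mathbf m$ and $\mathbf M$ with $d=p$, a loss with $|\Theta|\le2^q$, and a finite family of pairs $(P_S,P_T)$ with the following properties.*

*(i) Every pair satisfies Assumptions 1–5 with $B=2$, $V=1$, $c=\nu/8$, $\varepsilon_0=cR$, and with $L,\sigma,R$ depending only on $s$. One may take $\Delta=C\sqrt{(p+t)/n}$ when $n\ge C(p+t)$.*

*(ii) For every learner $\tilde\theta$ with values in $\Theta$, there is a pair under which, with probability at least $1/100$,*
$$\mathcal E(\tilde\theta)\ge\frac1C\Big(\frac qn+\frac{q\wedge p}{\nu^2n}+\Big(\frac{p}{\nu^2n}\Big)^s\Big)^{\frac1{2-\beta}}.\tag{11}$$

For fixed $\delta$, $R_0=\eta R$ and $p/(\nu^2n)$ small enough, (10) and (11) agree up to constants, including when $s=1$. In particular, let $\nu=1$ and let $p/n$ be small. The rate $(q/n)^{1/(2-\beta)}$ of unbiased learning can then be guaranteed if and only if $p\lesssim n^{1-1/s}q^{1/s}$.

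The improvement also requires a change of algorithm.

**Proposition 3.** *Let $\beta\in[0,1]$ and $\sqrt n\ll p\ll n$. There is a sequence of problems with $|\Theta|=2$ that satisfies Theorem 2(i) for $\nu=1$ and every $s$, and on which Rw-ERM has excess risk $(p/n)^{2/(2-\beta)}$ with probability tending to one.*

On the same problems, (10) gives the smaller order $n^{-1/(2-\beta)}$ whenever $p\le n^{1-\epsilon}$ for some fixed $\epsilon>0$.

## 5. Conclusion

In a smooth, well-identified model, known target moments yield one weight function that serves every bounded learning task at the rate available with the true weights. The only losses are a conditioning factor and a remainder, both unavoidable in general.

The lower bound is a worst case over links, so particular links may admit smaller remainders. The constants have not been optimized in $s$ and $k$, and a data-driven choice of $R_0$ remains open. The constant $\sigma$ can grow with $d$ for moments such as indicators of rare cells, and it would be useful to replace it with a variance.

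## Technical Proofs

We use symmetrization, contraction, and the inequalities of Bernstein, Bousquet–Talagrand and Sudakov–Fernique in their usual forms (Boucheron et al., 2013). We also use two deeper results, whose constants are absolute.

**Fact A** (Talagrand's comparison theorem; Vershynin, 2018, Section 8.6). *Suppose that a random vector $Y$ satisfies $\mathbb P(|\langle u,Y\rangle|>y)\le2e^{-y^2}$ for all unit $u$ and all $y>0$. For every bounded $\mathcal T$ and $x\ge1$, with probability at least $1-e^{-x}$, $\|Y\|_{\mathcal T}\le C(\gamma(\mathcal T)+\sqrt x\rho(\mathcal T))$.*

**Fact B** (Bednorz and Martynek, 2022, Theorem 2 of the arXiv version). *Let $(Z'_i)$ be a Poisson process with finite intensity $\mu$. Let $\mathcal F\ni0$ be a countable, uniformly bounded class, and put $\mathsf S=\mathbb E\sup_{\mathcal F}\sum_i\epsilon_if(Z_i')$. Then $\mathcal F\subset\mathcal F_1+\mathcal F_2$, where $0\in\mathcal F_1$, the width $\gamma(\mathcal F_1)$ in $L^2(\mu)$ is at most $C\mathsf S$, and $\int|f|\,d\mu\le C\mathsf S$ for all $f\in\mathcal F_2$.*

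The cited theorem bounds Talagrand's $\gamma_2$ functional of $\mathcal F_1$ and $\mathbb E\sup_{\mathcal F_2}\sum_i|f(Z'_i)|$. These dominate the two quantities above, up to constants.

### Proof of Proposition 1

**Lemma 1.** *Let $F(x)=T[x-\alpha_*,\dots,x-\alpha_*]$, where $T$ is symmetric and $l$-linear, $0\le l\le k$. With $e_i=x_i-\alpha_*$,*
$$F^\sharp(x_1,\dots,x_k)=\binom kl^{-1}\sum_{i_1<\dots<i_l}T[e_{i_1},\dots,e_{i_l}].$$

*Proof.* We have
$$|\mathcal S|^kF\Big(\frac1{|\mathcal S|}\sum_{i\in\mathcal S}x_i\Big)=\sum_{(i_1,\dots,i_k)\in\mathcal S^k}T[e_{i_1},\dots,e_{i_l}].$$
The sum of $(-1)^{k-|\mathcal S|}$ over all $\mathcal S\supset\{i_1,\dots,i_k\}$ is one if $(i_1,\dots,i_k)$ is a permutation, and zero otherwise. Hence (2) is the average of $T[e_{i_1},\dots,e_{i_l}]$ over permutations. □

**Lemma 2.** *Let $\chi$ be the average of $n'$ i.i.d. centered vectors in $\mathbb R^{p'}$ whose unit marginals have $\psi_1$ norm at most one. Let $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$.*

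*(a) $\|\chi\|\le C\big(\sqrt{(p'+x)/n'}+(p'+x)/n'\big)$.*

*(b) If $n'\ge p'+x$ and $\mathcal T$ is a fixed bounded set, $\|\chi\|_{\mathcal T}\le C(\gamma(\mathcal T)+\sqrt x\rho(\mathcal T))/\sqrt{n'}$.*

*Proof.* For unit $u$, Bernstein's inequality gives $\mathbb P(|\langle u,\chi\rangle|>y)\le2e^{-n'\min(y^2,y)/C}$. A union bound over a $1/2$-net of the sphere, of size at most $5^{p'}$, proves (a).

In case (b), part (a) gives $\|\chi\|\le C_0$ outside an event of probability $e^{-x-1}$, for an absolute $C_0\ge1$. The vector $\chi'=\chi\mathbf 1\{\|\chi\|\le C_0\}$ satisfies $\mathbb P(|\langle u,\chi'\rangle|>y)\le2e^{-n'y^2/(CC_0)}$ for every $y>0$. Apply Fact A to a rescaling of $\chi'$, at level $x+1$. □

**Step 1: the pilot.** Condition on a pilot sample for which the supremum in (1) is at most $\Delta$. Then
$$\|G(\hat\alpha)-\mathbf M\|\le\Delta+\|G_{I_{\rm pil}}(\alpha_*)-\mathbf M\|\le2\Delta\le\varepsilon_0,$$
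so Assumption 2 gives
$$\|\hat\alpha-\alpha_*\|\le2\Delta/c.\tag{12}$$
If $s=1$, this yields $\|\hat w-w\|_2\le2b_n$, which proves the proposition.

Now let $s>1$. Dividing $\alpha$ by $R$ and $(\mathbf m,\mathbf M)$ by $cR$ leaves $\hat w$, $\kappa$ and $b_n$ unchanged, so we may assume $R=c=1$. Letting $h\to0$ in Assumptions 2 and 4 shows that $\|\Gamma_1h\|\ge\|h\|$ for all $h$. Assumption 3 gives $\|G\|\le\sigma$ on $\mathbb B(\alpha_*,1)$. Assumption 2, applied on the boundary of this ball, then forces $\sigma\ge1/2$.

For $\eta\le1/4$, (5) and (12) give
$$\mathbb B(\alpha_*,R_0/2)\subset\mathbb B(\hat\alpha,R_0)\subset\mathbb B(\alpha_*,2R_0).\tag{13}$$
By Assumption 4, the value of (3) at $\Gamma_1$ is at most $2\Delta+2k(2R_0)^{s\wedge2}$. The value at $\hat\Gamma$ is no larger, so
$$\|\hat\Gamma-\Gamma_1\|\le\eta':=4\eta+16k\eta^{(s-1)\wedge1}.$$
If $\eta'\le1/2$, then $A\hat\Gamma=\mathrm{Id}$, $\|A\|\le2$ and $\|\mathrm{Id}-A\Gamma_1\|\le2\eta'$. Put $Q=2k$ and $\lambda=2\eta'+4k\eta$. We choose $\eta$ so small that
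$$\lambda+2\Sigma_k(2\eta)^{s-1}\le Q^{-s}/8.\tag{14}$$

**Step 2: the error recursion.** Write $e_v=\alpha_v-\alpha_*$. By (13), $\|e_v\|\le2R_0$ at every non-root node. Consider a node whose children have values $x_i$ and errors $e_i$. Apply Lemma 1 to the expansions of Assumption 4, and group the terms by their largest index. This gives
$$g^\sharp(x_1,\dots,x_k)-w=\sum_iT_i'e_i+\zeta,$$
$$G^\sharp(x_1,\dots,x_k)-\mathbf M=\sum_i\Big(\frac{\Gamma_1}k+\Gamma_i'\Big)e_i+\zeta'.$$
The linear maps $T_i'$ and $\Gamma_i'$ depend only on $e_1,\dots,e_{i-1}$, and
$$\sum_i\|T_i'\|\le kL,\qquad\sum_i\|\Gamma_i'\|\le2kR_0,$$
$$\|\zeta\|_2\le\Sigma_kL\max_i\|e_i\|^s,\qquad\|\zeta'\|\le\Sigma_k\max_i\|e_i\|^s.$$
Let $vi$ denote the $i$th child of $v$. The error of (4) before projection is therefore
$$\tilde e_v=\sum_iD_{vi}e_{vi}-A\zeta_v'-\chi_v,\tag{15}$$
where
$$D_{vi}=\frac{\mathrm{Id}-A\Gamma_1}k-A\Gamma_i',\qquad \chi_v=A(G_{I_v}-G)^\sharp(x_1,\dots,x_k).$$
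We always have $\sum_i\|D_{vi}\|\le\lambda$.

Condition on all observations outside $I_v$, and let $j=|v|$ be the depth of $v$. Then $\chi_v$ is an average of $N_j$ i.i.d. centered vectors in $\mathbb R^p$. Their unit marginals have $\psi_1$ norm at most $C\sigma$, with $C$ depending only on $k$.

For a large constant $C_1=C_1(k)\ge1$, define
$$a=\frac{C_1\sigma}{\sqrt n},\qquad r=2a(\sqrt p+\sqrt t),\qquad\omega(\mathcal T)=\gamma(\mathcal T)+\sqrt t\rho(\mathcal T).$$
Let $J$ be the largest integer with $rQ^J\le R_0/2$. By (5), $J\ge1$ if $\eta$ is small enough. Since $r^2\ge(p+t)/n$ and $N\ge n/5$, we have $Q^{2J}(p+t)\le nR_0^2/4\le N/2$.

Set $t_j=t+j\ln Q\le Q^jt$. For $j\le J$ it follows that
$$N_j\ge NQ^{-j}/2\ge Q^j(p+t)\ge p+t_j.$$
In particular, the tree has depth at least $J+1$. Let $\mathcal T_v\subset\mathbb R^p$ be any bounded set determined by the observations outside $I_v$. If $C_1$ is large enough, Lemma 2(b) gives
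$$\mathbb P\big(\|\chi_v\|_{\mathcal T_v}>Q^ja\,\omega(\mathcal T_v)\big)\le e^{-t_j},\qquad 1\le j=|v|\le J.\tag{16}$$
The sum of these probabilities over all such nodes is at most $\sum_{j\ge1}k^je^{-t_j}=\delta/4$.

**Step 3: the projections are inactive.** Take the unit ball for every $\mathcal T_v$. Outside an event of probability $\delta/4$, we have $\|\chi_v\|\le rQ^{|v|}/2$ whenever $1\le|v|\le J$. We claim that, on this event,
$$e_v=\tilde e_v\quad\text{and}\quad\|e_v\|\le rQ^{|v|}\qquad(1\le|v|\le J).\tag{17}$$
Argue by decreasing induction on $j=|v|$. The children of $v$ have errors at most $4rQ^{j+1}$. For $j=J$ this follows from $2R_0<4rQ^{J+1}$, and for $j<J$ from the induction hypothesis. By (14) and (15),
$$\|\tilde e_v\|\le\big(\lambda+2\Sigma_k(2R_0)^{s-1}\big)4rQ^{j+1}+rQ^j/2\le rQ^j\le R_0/2.$$
By (13) the projection does nothing, which proves (17). The expansion of $g^\sharp$ at the root now gives $\|\hat w-w\|_2\le CLr$, and (7) follows.

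**Step 4: the error against a class.** Define operators $\Pi_v:\mathbb R^p\to L^2$ by $\Pi_i=T_i'$ for the children of the root, and by $\Pi_{vi}=\Pi_vD_{vi}$ below them. Then
$$\sum_{|v|=j}\|\Pi_v\|\le kL\lambda^{j-1}.$$
On the event of Step 3, repeated use of (15) gives
$$\hat w-w=-\sum_{1\le|v|\le J}\Pi_v\chi_v+\Big[\zeta-\sum_{1\le|v|\le J}\Pi_vA\zeta_v'+\sum_{|v|=J+1}\Pi_ve_v\Big].\tag{18}$$

We have $\lambda Q^s\le1/8$ and $Q^{-J}<2Qr/R_0$. Hence the $L^2$ norm of the bracket is at most
$$CL\Big(r^s+\sum_{j=1}^J\lambda^{j-1}(rQ^{j+1})^s+\lambda^JR_0\Big)\le CLR_0\Big(\frac r{R_0}\Big)^s\le C\big(b_n+\kappa\sqrt{t/n}\big).$$
The last inequality uses $\sigma\sqrt{t/n}\le R_0$. The seminorm $\|\cdot\|_{\mathcal T}$ of the bracket is at most $\rho(\mathcal T)$ times this bound.

The operator $\Pi_v$ depends only on the values of the earlier siblings of $v$ and the earlier siblings of its ancestors. None of these values uses $I_v$. We may therefore apply (16), without conditioning on the event of Step 3, to $\mathcal T_v=\Pi_v^*\mathcal T$. The Sudakov–Fernique inequality on $\mathcal T\cup(-\mathcal T)$ gives $\omega(\mathcal T_v)\le\|\Pi_v\|\omega(\mathcal T)$. Outside another event of probability $\delta/4$,
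$$\sum_{1\le|v|\le J}\|\Pi_v\chi_v\|_{\mathcal T}\le kLa\,\omega(\mathcal T)\sum_{j\ge1}\lambda^{j-1}Q^j\le\frac{C\kappa}{\sqrt n}\,\omega(\mathcal T).$$
Together with (18), this proves (6). We have excluded three events, each of probability at most $\delta/4$. □

### Proof of Proposition 2

We split the class into a part of small Gaussian width and a part that is small in $L^1$. Chu and Raginsky (2023) use a similar device for Bernoulli processes. Write $\mathfrak R=\mathfrak R_n(\mathcal F)$.

**Lemma 3.** *There is a set $\mathcal T\subset L^2$ with $\gamma(\mathcal T)\le C\sqrt n\,\mathfrak R$ and $\rho(\mathcal T)\le\rho+C\sqrt{\mathfrak R}$, such that every $f\in\mathcal F$ has some $f'\in\mathcal T$ with $P_S|f-f'|\le C\mathfrak R$.*

*Proof.* Apply Fact B to $\mathcal F\cup\{0\}$ with $\mu=nP_S$. The sequence $j\mathfrak R_j(\mathcal F)$ is nondecreasing and subadditive, so it is at most $(1+j/n)n\mathfrak R$. Averaging over a Poisson number $j$ of points gives $\mathsf S\le2n\mathfrak R$.

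Thus $f=f_1+f_2$ with $P_S|f_2|\le C\mathfrak R$, and $\mathcal F_1$ has width at most $C\sqrt n\,\mathfrak R$ in $L^2(P_S)$. Let $f'$ be $f_1$ clipped to $[-1,1]$, and let $\mathcal T=\{f':f\in\mathcal F\}$. Clipping fixes zero and contracts $L^2$ distances, so $\gamma(\mathcal T)\le2\gamma(\mathcal F_1)$ by Sudakov–Fernique. Finally, $|f-f'|\le\min(|f_2|,2)$. This gives the $L^1$ bound and $\|f-f'\|_2^2\le C\mathfrak R$. □

Decompose
$$\hat P_Tf-P_Tf=\big(\hat P_Tf-P_S[\hat wf]\big)+P_S[(\hat w-w)f].$$
The function $\hat w$ is independent of the observations in $I_{\rm erm}$, and $|\hat w|\le CB$. Also $\mathfrak R_N(\mathcal F)\le(n/N)\mathfrak R\le5\mathfrak R$. By the Bousquet–Talagrand inequality, symmetrization and contraction, with probability at least $1-\delta/4$ the first term is uniformly bounded by
$$CB\big(\mathfrak R+\rho\sqrt{t/n}+t/n\big)\le C(B\mathfrak R+\rho u_n+u_n^2).$$

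For the second term, apply Proposition 1 to the set $\mathcal T$ of Lemma 3. By (6),
$$|P_S[(\hat w-w)f]|\le CB\mathfrak R+\|\hat w-w\|_{\mathcal T}\le C\big\{(B+\kappa)\mathfrak R+u_n(\rho+\sqrt{\mathfrak R})\big\},$$
and $u_n\sqrt{\mathfrak R}\le u_n^2+\mathfrak R$. By (7), the same term is also at most $C\rho(\kappa\sqrt{p/n}+u_n)$. Taking the smaller bound proves (8). □

### Proof of Theorem 1

We use the normalization argument of (Massart and Nédélec, 2006). Let $(x,u)$ be either $(B+\kappa,u_n)$ or $(B,u_n+\kappa\sqrt{p/n})$, whichever makes
$$r=C'\big\{r_n(x)+(Vu^2)^{1/(2-\beta)}\big\}$$
smaller. Here $C'\ge1$ is a large constant. It suffices to prove $\mathcal E(\hat\theta)\le r$, and we may assume $r<1$.

Consider the class $\mathcal F$ of functions
$$f_\theta=\frac{r}{r\vee\mathcal E(\theta)}(\ell_\theta-\ell_{\theta_*}).$$
Assumption 5 gives $\rho^2\le Vr^\beta$. Splitting according to $4^jr<\mathcal E(\theta)\le4^{j+1}r$ gives
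$$\mathfrak R_n(\mathcal F)\le\phi_n(r)+\sum_{j\ge0}4^{-j}\phi_n(4^{j+1}r)\le5\phi_n(r).$$
Since $\phi_n(r)/\sqrt r$ is nonincreasing, $x\phi_n(r)\le\sqrt{r\,r_n(x)}\le r/\sqrt{C'}$. By the choice of $r$, both $\rho u$ and $u^2$ are also at most $r/\sqrt{C'}$.

For $C'$ large, Proposition 2 thus yields $\sup_\theta|\hat P_Tf_\theta-P_Tf_\theta|<r$ with probability at least $1-\delta$. If $\mathcal E(\theta)\ge r$, then $P_Tf_\theta=r$, so $\hat P_Tf_\theta>0$. Such a $\theta$ has a larger weighted empirical risk than $\theta_*$ and cannot be $\hat\theta$. □

### Proof of Theorem 2

**Lemma 4.** *Suppose that $g(z,\cdot)$ is continuous and that $\|(g_\alpha-g_{\alpha'})\langle u,\mathbf m\rangle\|_{\psi_1}\le\Lambda\|\alpha-\alpha'\|$ for all unit $u$. Let $\mathbb B(\alpha_0,r)\subset\mathcal A$, $x\ge1$ and $|I|\ge p+d+x$. With probability at least $1-e^{-x}$,*
$$\sup_{\alpha\in\mathbb B(\alpha_0,r)}\|(G_I-G)(\alpha)-(G_I-G)(\alpha_0)\|\le C\Lambda r\sqrt{(p+d+x)/|I|}.$$

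*Proof.* Start from $\{\alpha_0\}$, and take $2^{-j}r$-nets of size at most $6^{jp}$ for $j\ge1$. Link each point to a nearest point of the preceding net. Apply Lemma 2(a) to every link of level $j$, with $x+2jp+j$ in place of $x$. The failure probabilities sum to at most $e^{-x}$. A link of level $j$ contributes at most $C\Lambda r\,j2^{-j}\sqrt{(p+d+x)/|I|}$. Sum over $j$ and use continuity. □

**Reduction to $\beta=0$.** We construct three families. In each, for some $x\in(0,1]$,
$$\|\ell_\theta-\ell_{\theta_*}\|_2^2\le\mathcal E(\theta)/x,\tag{19}$$
and every learner incurs $\mathcal E\ge x/32$ with probability at least $1/100$ under some member. The three values of $x^2$ are constant multiples of the three summands in (11).

Now multiply the loss by $\lambda=x^{\beta/(2-\beta)}$. The left side of (19) is at most one, so
$$\lambda^2\|\ell_\theta-\ell_{\theta_*}\|_2^2\le\lambda^2(\mathcal E(\theta)/x)^\beta=(\lambda\mathcal E(\theta))^\beta.$$
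The new loss satisfies Assumption 5 with $V=1$, and the lower bound becomes $x^{2/(2-\beta)}/32$. Choosing the family with the largest $x$ then proves the theorem.

**The common model.** Let $Z=(\xi,X,U,Y)$ with $\xi\in\{0,1\}$, $X\in\{\pm1\}^p$, $Y\in\{\pm1\}$, and $U$ in a discrete cube. Take $\mathcal A=\mathbb B(0,1/2)$ and
$$g_\alpha=1+\frac\xi2\sin\langle\alpha,X\rangle+Yf(U,\alpha),\qquad\mathbf m=(1,\nu^\xi X),\qquad\mathbf M=(1,0),$$
where $f$ is specified below and satisfies $|f|\le1/2$.

Put $\Phi(\alpha)=\frac12\mathbb E[X\sin\langle\alpha,X\rangle]$, with $X$ uniform. For unit $u$, we have $\mathbb E\langle\alpha,X\rangle^2\langle u,X\rangle^2\le3\|\alpha\|^2$. Together with $1-y^2/2\le\cos y\le1$, this gives
$$\tfrac14\mathrm{Id}\preceq D\Phi\preceq\tfrac12\mathrm{Id}\quad\text{on }\mathcal A.$$

For $\|a\|\le1/4$, define a source $P_a$ as follows. The variables $(\xi,X)$, $U$ and $Y$ are independent, and $\xi,U,Y$ are uniform. Given $\xi=1$, $X$ is uniform. Given $\xi=0$, it has independent coordinates and mean $-\nu\Phi(a)$, a vector of norm at most $1/8$. Then
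$$G(\alpha)=\Big(1,\frac\nu2\big(\Phi(\alpha)-\Phi(a)\big)\Big).$$
Thus $P_T=g_aP_a$ is a probability measure with moments $\mathbf M$. Assumptions 1 and 2 hold with $\alpha_*=a$, $B=2$, $c=\nu/8$ and $\varepsilon_0=cR$, for any $R\le1/4$.

The vectors $X$, $U$ and $\mathbf m$ are sub-Gaussian with absolute constants, which gives Assumption 3. By the Hölder and Khintchine inequalities, the derivatives of the sine terms, viewed as maps into $L^2$, have bounds that depend only on their order. The same holds for $\Phi$. Each $f$ below is zero, such a sine term, or a function of $\alpha$ with Hölder norm of order $s$ at most $C$. Assumption 4 follows for $R$ small enough in terms of $s$. Lemmas 2(a) and 4 give the stated $\Delta$. With the reduction above, this proves (i).

The $\chi^2$ divergence between signs with means $b$ and $b'$ is $(b-b')^2/(1-b'^2)$. Consequently,
$$1+\chi^2(P_a^{\otimes n},P_{a'}^{\otimes n})\le\exp(n\nu^2\|a-a'\|^2).\tag{20}$$

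**First family: the remainder.** We place bumps on a packing, as in lower bounds for smooth functionals (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Let $r=\sqrt{p/n}/(4\nu)\le1/4$. The Varshamov–Gilbert bound provides $K\ge e^{p/8}$ points $a_j$ of norm $r$, at mutual distances at least $r$.

Fix a smooth function $\varphi$ with values in $[0,1]$ such that $\varphi(0)=1$ and $\varphi=0$ on $[1/9,\infty)$. For signs $\epsilon_j$, set
$$f(\alpha)=r^s\sum_j\epsilon_j\varphi(\|\alpha-a_j\|^2/r^2).$$
The supports are disjoint, so $\|D^lf\|\le C_lr^{s-l}$. For $l=\lceil s\rceil-1$ this gives
$$\|D^lf(\alpha)-D^lf(\alpha')\|\le Cr^{s-l}\min(1,\|\alpha-\alpha'\|/r)\le C\|\alpha-\alpha'\|^{s-l},$$
so $f$ has the required Hölder norm.

Take $\Theta=\{\pm1\}$ and $\ell_\theta=\mathbf 1\{Y\ne\theta\}$. Under the $j$th target, $\mathbb EY=\epsilon_jr^s$, so $\mathcal E(\theta)=r^s\mathbf 1\{\theta\ne\epsilon_j\}$. Hence (19) holds with $x=r^s$.

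Let $\Lambda_j=dP_{a_j}^{\otimes n}/dP_0^{\otimes n}$. Averaging over random signs and using (20), we can fix the $\epsilon_j$ so that
$$\mathbb E_0\Big(\frac1K\sum_j\epsilon_j\Lambda_j\Big)^2\le\frac{e^{p/16}}K\le e^{-1/16}.$$
For any learner, the probability that $\tilde\theta\ne\epsilon_j$, averaged over $j$, is
$$\frac12-\frac12\mathbb E_0\Big[\tilde\theta\cdot\frac1K\sum_j\epsilon_j\Lambda_j\Big]\ge\frac{1-e^{-1/32}}2>\frac1{100}.$$

**Second family: the condition number.** Let $q_0=q\wedge p$, $\mu=1/(2\sqrt{q_0})$ and $\tau=1/(4\nu\sqrt n)\le\mu/2$. Let $U$ take values in $\Theta=\{\pm1\}^{q_0}$, and set
$$f(U,\alpha)=\frac12\sin\Big(\sum_{i\le q_0}\alpha_iU_i\Big),\qquad\ell_\theta=\frac{1-Y\sin(\mu\langle\theta,U\rangle)}2.$$
Use the sources $P_a$ with $a=(\tau\omega,0)$, $\omega\in\{\pm1\}^{q_0}$. Under the corresponding target, the density of $(U,Y)$ with respect to the uniform law is
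$$1+\tfrac12Y\sin(\tau\langle\omega,U\rangle).\tag{21}$$

Let $H$ be the Hamming distance between $\theta$ and $\omega$, and put $y_\pm=\cos(\mu\pm\tau)$. Using $\mathbb E\cos\langle b,U\rangle=\prod_i\cos b_i$, we find
$$\mathcal R_{P_T}(\theta)=\tfrac12-\tfrac18\big(y_-^{q_0-H}y_+^H-y_+^{q_0-H}y_-^H\big).$$
Here $y_--y_+=2\sin\mu\sin\tau\ge\mu\tau$, and $y_+^{q_0-1}\ge(1-\frac1{2q_0})^{q_0}\ge\frac12$. So $\theta_*=\omega$, and with $x=\tau\sqrt{q_0}/4$,
$$\mathcal E(\theta)=\tfrac18(y_-^H-y_+^H)(y_-^{q_0-H}+y_+^{q_0-H})\ge\frac{H\mu\tau}8=\frac{xH}{4q_0}.$$
Since $\|\ell_\theta-\ell_\omega\|_2^2\le\mu^2H=H/(4q_0)$, (19) holds.

By (20), the sample laws of neighboring $\omega$ have $\chi^2$ divergence at most $e^{1/4}-1$, hence total variation distance at most $1/2$. Assouad's lemma gives $\mathbb EH\ge q_0/4$ for the learner's output under some $\omega$. As $H\le q_0$, it follows that $\mathbb P(H\ge q_0/8)\ge1/8$. On this event $\mathcal E\ge x/32$.

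**Third family: the unbiased rate.** Take $f=0$, $a=0$, $q_0=q$ and $\tau=1/(4\sqrt n)$, with $\mu$ and the loss defined as in the second family. Modify the source by giving $(U,Y)$ the density (21), still independently of $(\xi,X)$. This leaves $G$ unchanged, and $P_T=P_S$. For one observation, neighboring $\omega$ have $\chi^2$ divergence at most $2\tau^2$. Their sample laws are thus again within total variation distance $1/2$. The preceding argument applies with $x=\sqrt{q/n}/16$. □

### Proof of Proposition 3

Put $r^2=p/n$. Use the common model with $\nu=1$, source $P_0$ and $f(\alpha)=\|\alpha\|^2-r^2$. Take $\Theta=\{\pm1\}$ and $\ell_\theta=\mathbf 1\{Y\ne\theta\}$. The optimal rule is $-1$, and $\mathcal E(+1)=r^2$, so (19) holds with $x=r^2$. Rescaling the loss as above gives Theorem 2(i) for every $s$ and all large $n$, and does not change the output of Rw-ERM. It remains to show that this output is $+1$ with probability tending to one.

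Let $P_n$ and $G_n$ be computed from the whole sample. Let $\hat\alpha$ minimize $\|G_n-\mathbf M\|$, and put $\bar X=P_nX$. Chebyshev's inequality gives $\|\bar X\|^2=r^2(1+o_{\mathbb P}(1))$. Lemma 4 and the argument for (12) give $\|\hat\alpha\|=O_{\mathbb P}(r)$. We also have
$$G_n(0)-\mathbf M=(0,\bar X)+O_{\mathbb P}(r^3),\qquad G(\alpha)-\mathbf M=(0,\alpha/4)+O(\|\alpha\|^3).$$
By Lemma 4, uniformly on any ball of radius $O(r)$ centered at zero,
$$G_n(\alpha)-\mathbf M=(0,\bar X+\alpha/4)+O_{\mathbb P}(r^2).$$
Comparing $\hat\alpha$ with $\tilde\alpha=-4\bar X$ yields $\|\hat\alpha-\tilde\alpha\|=O_{\mathbb P}(r^2)$. Hence $f(\hat\alpha)=(15+o_{\mathbb P}(1))r^2$.

Rw-ERM returns the sign of
$$P_n[Yg_{\hat\alpha}]=P_nY+\tfrac12P_n[Y\xi\sin\langle\hat\alpha,X\rangle]+f(\hat\alpha).$$
Conditionally on the $(\xi_i,X_i)$, the point $\tilde\alpha$ is fixed and the $Y_i$ are independent uniform signs. With $\tilde\alpha$ in place of $\hat\alpha$, the first two terms are therefore $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(r^2)$. For every fixed $K$, contraction gives
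$$\mathbb E\sup_{\|h\|\le Kr^2}\big|P_n\big[Y\xi\big(\sin\langle\tilde\alpha+h,X\rangle-\sin\langle\tilde\alpha,X\rangle\big)\big]\big|\le2Kr^2\,\mathbb E\|P_n[YX]\|\le2Kr^3.$$
Thus $P_n[Yg_{\hat\alpha}]=(15+o_{\mathbb P}(1))r^2$, which is positive with probability tending to one. □
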